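# THE PRICE OF REUSING LABELS: A SQUARE-ROOT LAW FOR SELECTION UNDER FRESH CALIBRATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating without bias the risk of a forecast calibrated on $m$ new labels generally takes more than $m$ labels from one population. We show that about $\sqrt{mk}$ labels give negligible bias whenever the calibration procedure keeps $k$ bits of memory. The estimator runs the unmodified procedure on repeated labels and gives the runs signed weights. One set of weights serves every such procedure and every population, with no convexity, smoothness or stability assumption. Given $T$ past populations with $n\ll m$ labels each, reliable selection becomes possible, in the worst case, when $n\min\{n,\log T\}$ reaches order $mk$. The upper and lower bounds match up to constants for reversible updates, which include counts and linear sketches, and up to a factor $(m/n)^{o(1)}$ for arbitrary updates. Two general consequences follow. Any two mixtures that agree on $n$ observations need $n^{2-o(1)}/k$ observations to be told apart with $k$ bits of memory. For every VC class, the least bias attainable for its Lipschitz criteria is its discrepancy divided by $n$, up to logarithmic factors.

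## 1 Introduction

Consider a forecasting service that calibrates its intervals separately at each new site, using $m$ labels collected there. Its archive covers many earlier sites but holds only $n$ labels from each, with $n$ far below $m$. Can the archive tell which forecast will do best after calibration? Merging the sites does not answer the question, because a pool mixed across sites has a different law from a pool collected at one.

Anonymous (2026) proposed comparing forecasts by their risk after a fresh calibration, and computed its complete-subset estimate exactly. That estimate starts from $m+1$ labels of the same population. The requirement is natural: the risk is a polynomial of degree $m+1$ in the population, and an unbiased estimator needs as many observations as the degree (Halmos, 1946).

A small bias can change this. A pool misses an event of probability $p$ with probability $(1-p)^m$. This function is uniformly within $\eta$ of a polynomial of degree $O(\sqrt{m\log(2/\eta)})$ (Newman & Rivlin, 1976). That saving concerns one unknown probability. An online calibrator or a stochastic gradient method can ask a new question of every observation, chosen in light of earlier answers. We show that the saving extends to all such procedures, and that memory sets its size.

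**Contributions.** First, we construct signed weights on ways of repeating $n$ labels that reproduce the output law of every $k$-bit procedure on $m$ independent labels, once $n\ge m^{o(1)}\sqrt{mk}$ (Section 3). Second, a lower bound shows that both the labels per site and the logarithm of the number of sites are optimal. The gap is a constant for reversible procedures and subpolynomial in general (Section 4). Third, we apply the weights to split-conformal intervals with unbounded responses, and obtain a general conversion from moment matching to memory lower bounds (Sections 5.1 and 5.2). Fourth, we identify discrepancy as the limit of bias reduction for every VC class (Section 5.3).

## 2 The Risk of a Fresh Calibration at a New Site

Observations lie in an arbitrary measurable space $\mathcal Z$. A label means one labelled observation. Logarithms are natural, and $C,c$ denote positive absolute constants.

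A **$k$-bit procedure**, for an integer $k\ge1$, has at most $2^k$ states and a fixed initial state. On reading its $t$th observation $z$, it moves according to a stochastic matrix $M_t(z)$ that is measurable in $z$. Fitted predictors, the clock and the computation within a step are free. Only what is carried from one observation to the next is charged.

We call the procedure **reversible** if every $M_t(z)$ is doubly stochastic. This holds when each observation permutes the states, as in adding features to modular counters.

Candidate $a$ consists of such a procedure and a loss $\ell_a(u,z)\in[0,1]$ for final state $u$ and query $z$. A site is a population $P$ drawn from an unknown law $\Pi$. Let $U_a$ be the final state after $m$ IID labels from $P$, and let $Z\sim P$ be independent. The target is

$$R_m(a;P)=\mathbb E\,\ell_a(U_a,Z),\qquad \overline R_m(a)=\int R_m(a;P)\,\Pi(dP).$$

The archive consists of $T$ independent sites, each with its own IID labels.

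**Reuse schemes.** A pattern is a map $\iota:\{1,\dots,m\}\to\{1,\dots,n\}$. Write $\mu_\iota(P)$ for the law of the final state when the procedure reads $Z_{\iota(1)},\dots,Z_{\iota(m)}$, where $Z_1,\dots,Z_n$ are IID from $P$. Write $\mu(P)$ for its law on $m$ independent labels. A reuse scheme assigns a real weight $w_\iota$ to each pattern. Its total weight is $\|w\|=\sum_\iota|w_\iota|$.

## 3 Assessment Without a Full Pool

**Theorem 1 (Universal label reuse).** *Let $1\le n\le m$, $r=m/n$, $k\ge1$ and $0<\eta<1$. Put*

$$H=2^{17}\,r\,e^{7\sqrt{\log r}}\,\{k+\log(1/\eta)\}. \tag{1}$$

*If $H\le n$, there is a reuse scheme depending only on $m,n,k,\eta$, with $\|w\|\le e^H$, such that*

$$\Big\|\sum_\iota w_\iota\,\mu_\iota(P)-\mu(P)\Big\|_1\le\eta \tag{2}$$

*for every observation space, every population $P$ and every $k$-bit procedure. For reversible procedures, the same statement holds with the factor $e^{7\sqrt{\log r}}$ removed from (1).*

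At fixed $\eta$, the condition asks for $m^{o(1)}\sqrt{mk}$ labels in general, and $O(\sqrt{mk})$ labels in the reversible case. A procedure making $p$ passes over its pool in the same order is covered with $2pk$ in place of $k$. Appendix A gives the construction and proof.

| Procedure | Bits $k$ | Sufficient labels per site |
|---|---|---|
| Any function of $p$ counts | $O(p\log m)$ | $O(\sqrt{mp\log m})$ |
| Fixed-step online adjustment of a threshold | $O(\log m)$ | $m^{1/2+o(1)}$ |
| One-pass SGD on $p$ parameters of $b$ bits, any objective | $pb$ | $m^{o(1)}\sqrt{mpb}$ |

Table 1: Instances of Theorem 1 at fixed bias. In the second row, the number of misses so far determines the threshold, as in quantile tracking (Angelopoulos et al., 2023).

**Why repetition can imitate independence.** Cut the stream into $B$ blocks and feed them from one pool of size $m/B$. Between blocks, keep each label with probability $\rho$ and otherwise replace it. The target corresponds to $\rho=0$, while values $\rho\ge1-1/B$ typically use only $O(m/B)$ labels.

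Each output probability is a polynomial in $\rho$. The replacement operator remains an $L_2$ contraction for complex $|\rho|\le1$, whatever the population. For a reversible procedure, the polynomial is therefore bounded by one on the unit disc. Extrapolating it from $[1-1/B,1)$ to zero with error $e^{-x}$ takes total weight $e^{O(Bx)}$.

**Why erasing memory costs little.** For a general procedure, the bound on the disc becomes $2^{Bk}$. One extrapolation then has weight $e^{O(B^2k)}$ and needs $m^{2/3}k^{1/3}$ labels. To do better, we read a repeated run in a different order, with all $B$ blocks advancing together through the pool. This gives a new procedure with a stream about $B$ times shorter and a memory $B$ times larger, so the construction applies again. The accumulated weight enters the next stage only through the required accuracy, and that cost is linear in $B$. The extra factor $B$ is thus paid once, however many stages follow.

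## 4 The Label Cost of Selection

**Algorithm 1** Select a forecast from small samples at many sites

**Require:** $A$ candidates with $k$ bits each; $T$ sites with $n+1$ labels each; the scheme $w$ of Theorem 1.

1. At each site, independently draw a pattern $\iota$ with probability $|w_\iota|/\|w\|$.
2. Run every candidate on $Z_{\iota(1)},\dots,Z_{\iota(m)}$ and record its loss at $Z_{n+1}$.
3. Multiply these losses by $\|w\|\operatorname{sign}(w_\iota)$.
4. Average over sites and return a candidate $\widehat a$ with the smallest average.

**Corollary 1 (Selection from small samples).** *Let $0<\gamma,\delta<1$, take $\eta=\gamma/4$, and suppose $H\le n$. If*

$$T\ge32\,e^{2H}\gamma^{-2}\log(2A/\delta),$$

*then $\overline R_m(\widehat a)\le\min_a\overline R_m(a)+\gamma$ with probability at least $1-\delta$, for every $\Pi$.*

The number of sites is exponential in about $mk/n$. The next result shows that neither this cost nor the square-root threshold can be avoided, even by a rule that knows the candidates completely.

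**Theorem 2 (Necessary labels and sites).** *Let $k\ge8$, $1\le n\le m/10^6$ and $c_0=10^{-10}$. There are two reversible $k$-bit candidates and two site laws $\Pi_0,\Pi_1$ with the following properties. Under $\Pi_a$, candidate $a$ has risk at most $.08$ and the other has risk at least $.92$. Given $T$ sites with $n$ labels each, every rule chooses the worse candidate, under one of the two laws, with probability at least*

$$\tfrac12\{1-T\exp(-c_0mk/n)\}.$$

*If $n^2\le c_0mk$, this probability is at least $1/2$ for every $T$.*

The construction spreads one bit over about $k$ rare groups. A full pool reveals which groups are present, while low moments of their frequencies are uninformative (Appendix B).

**The resulting law.** Fix a small regret tolerance, a small failure probability and the number of candidates. For $k\ge8$ and $n\le cm$, the worst-case threshold for selection among reversible candidates is

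$$n\,\min\{n,\log(3T)\}\ \asymp\ mk. \tag{3}$$

For arbitrary candidates, the same threshold holds up to the factor $e^{7\sqrt{\log(m/n)}}$. Additional sites substitute for labels until $n$ falls to about $\sqrt{mk}$. Below that level, the better candidate need not be identified at all.

## 5 Consequences: Intervals, Memory and Discrepancy

### 5.1 Split-conformal intervals with unbounded responses

Take two interval predictors $a,b$ in the setting of Anonymous (2026). They share a scale $0<c_{\min}\le c(x)\le c_{\max}$, and their endpoints differ by at most $\epsilon c(x)$. Responses and endpoints have finite first moments. Each predictor is corrected by the order statistic of rank $\lceil(m+1)(1-\alpha)\rceil\le m$ of its standardized residuals, with signed or nonnegative correction. Here $R_m$ is the expected interval score at level $\alpha$.

**Corollary 2 (Paired interval scores).** *Let $m\ge2$, $0<\eta<1$ and $C\sqrt{m\log(m/\eta)}\le n\le m$. Put $L=4c_{\max}\epsilon/\alpha$. There is a statistic of $n+1$ labels whose mean is within $\eta L$ of $R_m(a;P)-R_m(b;P)$ for every such population. Its absolute value is at most $L\exp\{Cm\log(m/\eta)/n\}$.*

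The order $\sqrt m$ is necessary. At $\alpha=1/(m+1)$, bias at most $\epsilon$ can require $\sqrt{(m+1)/7}$ labels (Appendix C).

### 5.2 From matching moments to memory lower bounds

**Corollary 3 (A quadratic memory–sample tradeoff).** *Suppose two site laws give the same joint distribution to $n\ge2$ labels. If a $k$-bit procedure reading $m$ labels from one site distinguishes them with error at most $1/3$ under each, then*

$$mk\ge c\,n^2e^{-7\sqrt{\log n}}.$$

*The same bound holds in the following setting. A possibly partial Boolean function $f$ has no degree-$n$ polynomial approximation with error $1/3$, and the procedure computes $f(x)$ with error at most $1/5$ from $m$ pairs $(i,x_i)$ with independent uniform indices.*

Theorem 2 shows that the exponent two is best possible in the first statement.

### 5.3 Criteria indexed by a class of rules

Let $\mathcal Z$ be countable. Let $\mathcal F$ be a class of functions $\mathcal Z\to\{0,1\}$ that contains a nonconstant function and has VC dimension at most $V$, where $V\ge1$. Call a criterion $\Psi$ Lipschitz if

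$$|\Psi(P)-\Psi(Q)|\le d_{\mathcal F}(P,Q):=\sup_{f\in\mathcal F}|Pf-Qf|.$$

An example is $\inf_fPf$, the risk after ideal calibration within a loss class. The least bias attainable for all such criteria is

$$\beta_n(\mathcal F)=\sup_{\Psi\text{ Lipschitz}}\ \inf_{h\text{ bounded}}\ \sup_P\big|\mathbb E_Ph(Z_1,\dots,Z_n)-\Psi(P)\big|.$$

Plugging in the empirical distribution gives $O(\sqrt{V/n})$. To state the optimal order, let $D_n$ be the largest value of $|\det(f_a(z_b))_{a,b\le j}|^{1/j}$ over $j\le n$, $f_a\in\mathcal F$ and $z_b\in\mathcal Z$.

**Theorem 3 (The limit of bias reduction).** *For every such class and every $n\ge2$,*

$$\frac{D_n}{20n}\le\beta_n(\mathcal F)\le CV^2(\log n)^5\,\frac{D_n}{n}.$$

Let $\operatorname{disc}_n$ be the largest value of $\min_{\pm}\sup_f|\sum_i\pm f(z_i)|$ over sets of at most $n$ points. The bounds of Lovász et al. (1986) and Matoušek (2013), together with Sauer's lemma, give

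$$D_n/2\le\operatorname{disc}_n\le CV(\log n)^{3/2}D_n.$$

Hence, for each fixed class, $\beta_n=\operatorname{disc}_n/n$ up to logarithmic factors. Known discrepancy bounds (Matoušek, 1999) then give $n^{-1/2-1/(2p)}$ for halfspaces on $\mathbb Q^p$ and $1/n$ for axis-parallel boxes, again up to logarithms at fixed $p$.

The proof splits the class into components at dyadic scales. A component of dimension $2^j$ needs a pool of about $n^2/2^j$ labels and about $2^j$ counters. Theorem 1 simulates each such pool with about $n$ labels (Appendix D).

## 6 Related Work

**The comparison target.** The fresh-calibration risk, and the paired score bound used in Corollary 2, are due to Anonymous (2026). Their label bounds concern one population. So do those of Luo & Barber (2024), who show that black-box tests of an algorithm's risk need many times its training size. Our results leave those bounds intact and ask how thinly the labels may be spread over sites. Aliakbarpour et al. (2024) learn representations from very few labels per task in the realizable case. Their agnostic guarantee uses enough labels to evaluate each task by itself.

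**Extrapolation and approximation.** The closest statistical precedent is learning a population of Bernoulli parameters (Tian et al., 2017; Vinayak et al., 2019). The optimal Wasserstein error there is $1/n$ when $n=O(\log T)$, and $1/\sqrt{n\log T}$ over a range of larger $n$. Equating it with $m^{-1/2}$ anticipates (3) for a single count. Theorem 1 replaces that one-parameter model by arbitrary populations and adaptive procedures.

Extrapolating in a noise level appears in SIMEX (Cook & Stefanski, 1994) and, with complex analysis, in population recovery (Moitra & Saks, 2013). Lemma 1 uses classical Blaschke interpolation (Osipenko, 1972). Our lower bound combines Chebyshev moment matching, as in Wu & Yang (2019), with the composition of dual polynomials, as in Bun et al. (2018).

Theorem 3 is an analogue, for distributions, of multivariate Jackson theorems (Newman & Shapiro, 1964). Its volume argument and dyadic decomposition adapt ideas from private query release (Hardt & Talwar, 2010; Nikolov et al., 2013).

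**Memory and recycled randomness.** Generators for small-space computation recycle random bits because a small state retains little about them (Impagliazzo et al., 1994; Nisan & Zuckerman, 1996). Braverman et al. (2018) introduced signed weights in that setting. These generators transform a known uniform source, whereas a reuse scheme can only copy observations from an unknown one.

Tradeoffs between memory and samples are known for specific problems such as uniformity testing (Diakonikolas et al., 2019). For random queries to a Boolean input, Raz & Zhan (2020) bound zero-error computation through sensitivity, and Dinur (2024) bounds bounded-error computation through total influence. Corollary 3 applies to any moment-matching construction or approximate-degree lower bound.

## 7 Conclusion

Memory limits how many labels from one population are needed to assess a calibration procedure. About $\sqrt{mk}$ labels, repeated and weighted in a way that does not depend on the procedure, reproduce in expectation its behavior on a fresh pool of size $m$. Equation (3) gives the exchange rate between labels and sites. The same construction yields general memory lower bounds and the optimal bias for Lipschitz criteria over VC classes.

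## 8 Limitations

These are information bounds with large constants, and we report no experiments. Small bias does not give an accurate estimate at any one site. Theorem 2 shows that, in the worst case, polynomially many sites save at most a logarithmic factor in labels per site. There is no saving when $k$ is comparable to $m$.

Labels must be IID within sites, and the new site must follow the archive's law. The candidates in Theorem 2 are artificial, and the lower bound of Theorem 3 concerns the hardest Lipschitz criterion. Particular procedures and criteria may be easier. We do not know whether the factor $e^{7\sqrt{\log r}}$ can be removed for procedures that are not reversible.

## Guide to the Appendices

Appendix A constructs the reuse scheme and proves Theorem 1. Appendix B proves Theorem 2 and can be read independently. Appendices C and D derive the corollaries and Theorem 3.

## A Construction of the Reuse Scheme

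**Setting.** A program of length $m$ and width $W$ is a sequence of measurable $W\times W$ stochastic matrices $M_t(z)$. Put

$$\mathbf M(z_1,\dots,z_m)=M_1(z_1)\cdots M_m(z_m).$$

The error of a scheme on this program is the supremum, over populations and matrix entries, of the absolute value of

$$\sum_\iota w_\iota\,\mathbb E\,\mathbf M(Z_{\iota(1)},\dots,Z_{\iota(m)})-\mathbb E\,\mathbf M(Z_1,\dots,Z_m).$$

A scheme for a greater length also serves length $m$: append identity matrices and restrict the patterns.

### A.1 Extrapolation from near the boundary

**Lemma 1 (Real nodes in the unit disc).** *For integers $B\ge2$ and $J\ge1$, put $\rho_i=1-i/(BJ)$ for $1\le i\le J$, and*

$$\lambda_i=(1-\rho_i^2)\prod_{l\ne i}\frac{\rho_l(1-\rho_l\rho_i)}{\rho_l-\rho_i}.$$

*Then $\sum_i|\lambda_i|\le e^{3J}$, and every polynomial $G$ satisfies*

$$\Big|G(0)-\sum_i\lambda_iG(\rho_i)\Big|\le e^{-J/(2B)}\max_{|\rho|=1}|G(\rho)|.$$

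*Proof.* The function $\omega(\rho)=\prod_l(\rho_l-\rho)/(1-\rho_l\rho)$ has modulus one on the unit circle. The residue theorem gives

$$\frac1{2\pi\mathrm i}\oint_{|\rho|=1}\frac{\omega(0)G(\rho)}{\rho\,\omega(\rho)}\,d\rho=G(0)-\sum_i\lambda_iG(\rho_i).$$

Since $\omega(0)=\prod_l\rho_l\le e^{-(J+1)/(2B)}$, the error bound follows.

Next, $1-\rho_l\rho_i\le2/B$ and $|\rho_l-\rho_i|=|l-i|/(BJ)$. Therefore

$$\sum_i|\lambda_i|\le\sum_{i=1}^J\frac{(2J)^{J-1}}{(i-1)!\,(J-i)!}=\frac{4^{J-1}J^J}{J!}\le(4e)^J\le e^{3J}.\qquad\square$$

### A.2 One stage of reuse

Take length $Bs$, and identify time $(b-1)s+i$ with block $b$ and slot $i$. A set $S\subseteq\{2,\dots,B\}\times\{1,\dots,s\}$ specifies replacements. Every slot gets a new label in block 1. In a later block $b$, slot $i$ gets a new label if $(b,i)\in S$ and otherwise keeps its previous one.

Number the $s+|S|$ labels first by slot and then, within a slot, by time. This defines a pattern $\iota_S$.

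**Lemma 2 (One stage).** *For integers $B\ge2$ and $s,J\ge1$, there is a scheme of length $Bs$, supported on the patterns $\iota_S$ with $|S|\le3s$, whose total weight is at most $e^{3J}$. Its error on every program of width $W$ is at most*

$$\Gamma e^{-J/(2B)}+e^{3J-s},$$

*where $\Gamma=W^B$. For doubly stochastic programs, one may take $\Gamma=1$.*

*Proof.* Fix a program, a population and an entry $(u,v)$. For $0\le\rho\le1$, include each position in $S$ independently with probability $1-\rho$. Let $G(\rho)$ be the expected $(u,v)$ entry of the product under $\iota_S$. Then $G(0)$ is the entry for independent labels.

On complex $L_2(P^s)$, let $E_i$ integrate out coordinate $i$, and put

$$N_\rho=\prod_{i=1}^s\{E_i+\rho(I-E_i)\}.$$

For $\rho\in[0,1]$, this is the transition operator of the pool between blocks. Each $E_i$ is an orthogonal projection, so $\|N_\rho\|\le1$ for every complex $|\rho|\le1$.

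Let $F_b$ be the product of the matrices in block $b$, as a function of its $s$ labels. Write $F_b^{u,u'}$ for multiplication by its $(u,u')$ entry. With $u_0=u$ and $u_B=v$, the Markov property gives

$$G(\rho)=\sum_{u_1,\dots,u_{B-1}}\int F_1^{u_0,u_1}N_\rho F_2^{u_1,u_2}N_\rho\cdots N_\rho F_B^{u_{B-1},u_B}\mathbf 1\;dP^s. \tag{4}$$

The right side is a polynomial in $\rho$. All its operators are contractions when $|\rho|\le1$, so $|G|\le W^{B-1}$ on the unit disc.

A doubly stochastic matrix has Euclidean operator norm one. In that case, multiplication by $F_b$ is a contraction on $L_2(P^s;\mathbb C^W)$, as is $N_\rho\otimes I$. Equation (4) is a matrix coefficient of their product between unit vectors, so $|G|\le1$.

By Lemma 1, the weights

$$w_{\iota_S}=\sum_i\lambda_i(1-\rho_i)^{|S|}\rho_i^{(B-1)s-|S|}$$

have total weight at most $e^{3J}$ and error at most $\Gamma e^{-J/(2B)}$.

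At each node $\rho_i$, the size $|S|$ is binomial with mean at most $s$. Hence

$$\Pr(|S|>3s)\le e^{-3s}\,\mathbb Ee^{|S|}\le e^{(e-4)s}\le e^{-s}.$$

All matrix entries lie in $[0,1]$, so discarding these patterns adds at most $e^{3J-s}$ to the error. $\square$

### A.3 Reading the blocks together

**Lemma 3 (A repeated run is a shorter program).** *For each program $\mathbf M$ of length $Bs$ and width $W$, and each $S$ with $|S|\le3s$, there is a program $\widetilde{\mathbf M}_S$ of length $4s$ and width $W^B$ such that, for all $z_1,\dots,z_{4s}$,*

$$\mathbf M(z_{\iota_S(1)},\dots,z_{\iota_S(Bs)})_{u,v}=\sum_{u_1,\dots,u_{B-1}}\widetilde{\mathbf M}_S(z_1,\dots,z_{4s})_{(u,u_1,\dots,u_{B-1}),\,(u_1,\dots,u_{B-1},v)}. \tag{5}$$

*Proof.* Suppose label $l$ occupies slot $i$ during the set of blocks $\mathcal I$. Define $\widetilde M_l(z)$ as a tensor product of $B$ matrices. Its $b$th factor is $M_{(b-1)s+i}(z)$ if $b\in\mathcal I$, and the identity otherwise. For $s+|S|<l\le4s$, use the identity. All these matrices are stochastic.

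Labels are numbered by slot, so each tensor factor receives its block's matrices once each and in their original order. Thus $\widetilde{\mathbf M}_S=F_1\otimes\cdots\otimes F_B$, with each $F_b$ evaluated on its assigned labels. Expanding the entry $(F_1\cdots F_B)_{u,v}$ gives (5). $\square$

### A.4 Iteration

**Lemma 4 (Several stages).** *Fix integers $b\ge2$ and $s_0\ge1$, and put $B=4b$. Let $j\ge0$ and $x\ge1$ be integers with $(26B)^jx\le s_0$. There is a scheme of length $4s_0b^j$ that uses $4s_0$ labels and has total weight at most $\exp\{(26B)^jx-x\}$. Its error is at most $e^{-x}$ on every program whose width satisfies $W^B\le e^x$.*

*Proof.* We use induction on $j$, for all $x$ at once. For $j=0$, take the identity pattern.

For $j\ge1$, put

$$s=s_0b^{j-1},\qquad J=8Bx,\qquad x'=26Bx.$$

The required length is $Bs$, and $s\ge s_0\ge x'$. Let $w$ be the scheme of Lemma 2. Let $w'$ be the scheme given by the induction hypothesis for $(j-1,x')$, which has length $4s$.

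Give weight $w_{\iota_S}w'_{\iota'}$ to the composite pattern $\iota'\circ\iota_S$, adding weights when patterns coincide. The result uses $4s_0$ labels and does not depend on the program. The logarithm of its total weight is at most

$$24Bx+(26B)^jx-26Bx\le(26B)^jx-x.$$

Each program $\widetilde{\mathbf M}_S$ has width $W'=W^B$, and $(W')^B\le e^{Bx}\le e^{x'}$. So $w'$ has error at most $e^{-x'}$ on it. Identity (5) holds pointwise, and therefore also after substituting $z_l=Z_{\iota'(l)}$. It has at most $e^x$ terms. The composite scheme consequently has error at most

$$e^xe^{-4x}+e^{24Bx-s}+e^{24Bx}e^xe^{-x'}\le3e^{-3x}\le e^{-x}.\qquad\square$$

**Proof of Theorem 1.** Put $y=\lceil k+\log(1/\eta)\rceil$, so that $y\le2\{k+\log(1/\eta)\}$. Entrywise error $e^{-y}$ implies (2) from every initial state, because $2^ke^{-y}\le\eta$. Put $s_0=\lfloor n/4\rfloor$. Since $n\ge H\ge4$, we have $s_0\ge n/8\ge H/8$.

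For reversible procedures, apply Lemma 2 with $s=s_0$, $B=\lceil m/s_0\rceil$ and $J=4By$. Here $4\le B\le9r$, so $13By\le H/8\le s_0$. The weight is at most $e^{12By}\le e^H$. The error is at most $e^{-2y}+e^{-By}\le e^{-y}$.

For general procedures, choose

$$j=\max\{1,\lceil\sqrt{\log r}\,\rceil\},\qquad b=\lceil(2r)^{1/j}\rceil,\qquad B=4b,\qquad x=By.$$

Then $4s_0b^j\ge m$ and $(2^k)^B\le e^x$. Also $b\le2(2r)^{1/j}\le4e^{\sqrt{\log r}}$. Using $j\le1+\sqrt{\log r}$ and $\log208<6$, we get

$$(26B)^jx\le208^j\cdot2r\cdot16e^{\sqrt{\log r}}\,y\le6656\,r\,e^{7\sqrt{\log r}}\,y\le H/8\le s_0.$$

Lemma 4 now gives a scheme with at most $n$ labels, weight at most $e^H$ and error at most $e^{-x}\le e^{-y}$. $\square$

**Several passes.** A $p$-pass run is the case $B=p$, $s=m$, $S=\emptyset$ of (5). After dropping the padding, it is expressed through a one-pass program of length $m$ with $pk$ bits, summed over at most $2^{(p-1)k}$ initial states. Applying Theorem 1 to that program with accuracy $\eta2^{-pk}$ proves the extension stated in Section 3.

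## B Proof of Theorem 2

Set

$$q=\min\{\lfloor m/(10^6n)\rfloor,\ 40n\},\qquad g=\min\{\lfloor k/8\rfloor,\ \lceil40n/q\rceil\},\qquad d=gq/40.$$

Both $q$ and $g$ are positive integers, and $gq\le80n$.

**One group.** Take the $q+1$ extremal points of the degree-$q$ Chebyshev polynomial rescaled to $[1,121q^2]$. Lagrange interpolation gives a signed measure $\sigma$ on these points with $\int f\,d\sigma=f(0)$ for every polynomial $f$ of degree at most $q$. Its weights alternate in sign, as do the Chebyshev values $\pm1$. Its total absolute mass is therefore the modulus of that Chebyshev polynomial at zero:

$$\|\sigma\|=\cosh\Big(q\log\frac{11q+1}{11q-1}\Big)\le\cosh(1/5).$$

Since $\sigma$ has total mass one, $\|\sigma_+\|=(1+\|\sigma\|)/2\le1/.99$. Define the probability measures

$$\nu_0=(\delta_0+\sigma_-)/\|\sigma_+\|,\qquad\nu_1=\sigma_+/\|\sigma_+\|.$$

They share moments through degree $q$. Moreover, $\nu_0\{0\}\ge.99$, and $\nu_1$ is supported on $[1,121q^2]$.

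**Many groups.** We use the bound $\sum_{i\le tg}\binom gi\le2^{h_2(t)g}$ for $t\le1/2$, where $h_2$ is binary entropy. Greedy selection gives a code in $\{0,1\}^g$ with pairwise distances above $g/4$ and at least $2^{.18g}$ words. There are at most $2^{.17g}$ multilinear monomials of degree at most $g/40$.

Some nonzero signed measure on the code therefore annihilates all these monomials. Its normalized positive and negative parts are laws $\pi_0,\pi_1$ with disjoint supports. They have equal marginals on every set of at most $g/40$ coordinates.

Under $\Pi_a$, draw a word $\xi\sim\pi_a$, and then independently draw $u_i\sim\nu_{\xi_i}$ for $1\le i\le g$. The population $P_u$ gives group $i$ probability $6u_i/m$. An observation in a group also carries a uniform mark in $\mathbb Z_{256}$. The remaining probability goes to a blank observation $*$. This is a valid law because $726gq^2/m\le726\cdot80/10^6<1$.

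**A full pool recovers $a$.** The procedure stores the sum of the marks in each group, modulo 256. It is reversible and uses $8g\le k$ bits. Estimate $\xi_i$ by whether that sum is nonzero. The error probability is at most $.01$ when $\xi_i=0$, and at most $e^{-6}+1/256<.01$ when $\xi_i=1$.

By Markov's inequality, more than $g/8$ errors occur with probability at most $.08$. Otherwise the nearest codeword is $\xi$. Declare 1 if the nearest codeword lies in the support of $\pi_1$, and declare 0 otherwise. Give candidate $a'\in\{0,1\}$ loss one when the declaration differs from $a'$, and loss zero otherwise. This yields the stated risks.

**Small samples do not.** Given $\xi$, the mean of a monomial in $u$ depends on $\xi_i$ only if the exponent of $u_i$ exceeds $q$. A monomial of degree at most $d$ has at most $g/40$ such exponents. Its mean is therefore the same under $\Pi_0$ and $\Pi_1$.

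Write $P_u=\delta_*+\Delta_u$. The signed measure $\Delta_u$ is linear in $u$ and has total absolute mass at most $1452gq^2/m$. In the expansion of $P_u^n$, the part of degree $j>d$ has total absolute mass at most

$$\binom nj\Big(\frac{1452gq^2}m\Big)^j\le\Big(\frac{40\cdot1452\,e\,nq}m\Big)^j\le(.16)^j.$$

The parts of degree at most $d$ cancel between the two mixtures. Their total variation distance is thus at most $\sum_{d<j\le n}(.16)^j\le e^{-d}$, and it is zero if $d\ge n$.

If $d<n$, the definitions force $g=\lfloor k/8\rfloor\ge k/16$ and $q=\lfloor m/(10^6n)\rfloor\ge m/(2\cdot10^6n)$. Hence $d\ge c_0mk/n$. The distance is therefore always at most $e^{-c_0mk/n}$, and it vanishes when $n^2\le c_0mk$.

For $T$ sites, the distance is at most $T$ times as large. The two error probabilities of any rule sum to at least one minus that distance. $\square$

## C Proofs of the Corollaries

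**Proof of Corollary 1.** For each candidate, the weighted losses are IID across sites and lie in $[-e^H,e^H]$. By (2), their mean is within $\gamma/4$ of $\overline R_m(a)$. Hoeffding's inequality and a union bound place all averages within

$$e^H\sqrt{2\log(2A/\delta)/T}\le\gamma/4$$

of their means, with probability at least $1-\delta$. Every risk is then estimated within $\gamma/2$. $\square$

**Proof of Corollary 2.** The two standardized residuals differ pointwise by at most $\epsilon$. So do their order statistics on any common pool, and their quantile functions $Q_a,Q_b$.

When the corrections differ by at most $\epsilon$, the issued endpoints differ by at most $2c_{\max}\epsilon$. The interval score is $2/\alpha$-Lipschitz in the endpoints under the sup norm, so the scores differ by at most $L$. This is the query-level bound of Anonymous (2026, Appendix B), and it includes truncation and midpoint collapse.

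Use the reversible scheme with $k=\lceil\log_2(m+1)\rceil$ and accuracy $\eta/(2m^2)$. Our statistic is the weighted sum over patterns of the paired score at $Z_{n+1}$. It is bounded by $L\|w\|$, as required.

Let $Y_1,Y_2,\dots$ be IID uniform variables. Let $Y^\iota$ be the order statistic of $Y_{\iota(1)},\dots,Y_{\iota(m)}$ at the calibration rank. Under pattern $\iota$, candidate $a$'s residual order statistic has the law of $Q_a(Y^\iota)$, and likewise for $b$. Both expected scores are finite, so their difference is $\mathbb E\Delta(Y^\iota)$. Here $\Delta(t)$ is the expected paired score at corrections $Q_a(t)$ and $Q_b(t)$, and $|\Delta|\le L$.

Let $F_\iota$ be the distribution function of $Y^\iota$, and let $F$ be its counterpart for $m$ independent labels. The event $Y^\iota\le t$ is determined by one counter modulo $m+1$. The same scheme serves every $t$, so $G=\sum_\iota w_\iota F_\iota-F$ satisfies $|G|\le\eta/(2m^2)$ on $[0,1]$.

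The function $G$ is a polynomial of degree at most $m$. Markov's polynomial inequality gives $\|G'\|_\infty\le2m^2\|G\|_\infty\le\eta$. The bias is $|\int_0^1\Delta G'|\le\eta L$. $\square$

**Necessity of the square root.** Anonymous (2026, Proposition 3) gives a Bernoulli family at $\alpha=1/(m+1)$ with risk difference

$$-2\epsilon+4\epsilon\{1-(m+1)p\}(1-p)^m.$$

This function is bounded by $6\epsilon$ in absolute value, and it falls by $4\epsilon$ between $p=0$ and $p=1/(m+1)$. The mean of an $n$-label statistic is a polynomial of degree at most $n$. If its bias is at most $\epsilon$, Markov's polynomial inequality gives $2\epsilon(m+1)\le2n^2\cdot7\epsilon$.

**Proof of Corollary 3.** Necessarily $m>n$, and we may assume $m\le n^2$. Take $\eta=1/10$. If $H\le n$, Theorem 1 approximates the acceptance probability within $1/10$ by the mean of an $n$-label statistic. The acceptance probabilities under the two site laws would then differ by at most $1/5$, whereas they differ by at least $1/3$. So $H>n$. Since $r\le n$, this gives the bound.

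For the second statement, the mean of any statistic of $n$ random pairs $(i,x_i)$ is a polynomial in $x$ of degree at most $n$. If $H\le n$, such a polynomial approximates $f$ within $1/5+1/10<1/3$, a contradiction. $\square$

## D Proof of Theorem 3

### D.1 Lower bound

Let $\Delta$ be the maximum of $|\det(f_a(z_b)-f_a(z_0))_{a,b\le j}|^{1/j}$ over $j\le n$ and all choices of functions and points. A nonconstant function gives $\Delta\ge1$. In an ordinary determinant of order $j$, subtract the first column from the others and expand along it. The result is at most $j\Delta^{j-1}$ in absolute value, so $D_n\le2\Delta$.

Fix a configuration attaining $\Delta$. As $P$ ranges over the laws on $z_0,\dots,z_j$, the vector $(Pf_a)_{a\le j}$ fills a simplex of volume $\Delta^j/j!$. Put $t=\Delta/(5n)$. A maximal subset with sup-norm distances at least $t$ has size at least

$$\frac{\Delta^j}{j!\,(2t)^j}=\frac{(2.5n)^j}{j!}>\binom{n+j}j.$$

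The right side is the dimension of the polynomials of degree at most $n$ on the simplex. Some nonzero signed measure on the subset annihilates them all.

Its normalized parts $\Pi_+,\Pi_-$ give every $n$-label statistic the same mean. Their supports are at $d_{\mathcal F}$-distance at least $t$. The distance to the support of $\Pi_-$ is a Lipschitz criterion whose two averages differ by at least $t$. Hence $\beta_n\ge t/2\ge D_n/(20n)$.

### D.2 Upper bound

Subtract a constant so that $|\Psi|\le1$. Let $s=2^J\ge\max\{2,V\}$, $D=D_s\ge1$ and $x=C_1VJ$, where $C_1$ is a large absolute constant. We first build an accurate estimator from large pools, and then simulate those pools.

**A finite class.** Draw $s$ labels. Choose one member of $\mathcal F$ for each pattern of values on them, and write $\pi f$ for the representative of $f$. By Sauer's lemma, there are at most $(s+1)^V$ representatives.

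Apply the $\varepsilon$-net bound (Haussler & Welzl, 1987) to symmetric differences. It gives $\sup_fP|f-\pi f|\le x/s$, except with probability at most $2(2s+1)^{2V}2^{-x/2}\le1/s$.

We process the representatives in rounds. Each round handles at least half of the remaining set $\mathcal G$, so $K=O(VJ)$ rounds suffice.

**A decomposition in one round.** Give $\mathbb R^{\mathcal G}$ the norm $\|u\|^2=|\mathcal G|^{-1}\sum_fu_f^2$, and put $\phi(z)=(f(z))_{f\in\mathcal G}$. Repeatedly choose a vector $\phi(z)$ farthest from the span of those already chosen. Let $\tau_1\ge\tau_2\ge\cdots$ be the successive distances. For $i\le s$, the Cauchy–Binet formula for the Gram determinant gives

$$\tau_i^{2i}\le\prod_{l\le i}\tau_l^2\le|\mathcal G|^{-i}\binom{|\mathcal G|}iD^{2i}\le\frac{D^{2i}}{i!}.$$

Thus $\tau_i^2\le eD^2/i$.

Let $L_j$ be the span of the first $2^j-1$ chosen vectors. For $0\le j<J$, let $\phi_j$ be the projection of $\phi$ onto $L_{j+1}\ominus L_j$. Let $\mathcal E_j$ be an orthonormal basis of that space, so $|\mathcal E_j|\le2^j$. Let $\phi_J$ be the component orthogonal to $L_J$. Then

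$$\phi=\sum_{j=0}^J\phi_j,\qquad\|\phi_j(z)\|^2\le eD^22^{-j}\quad\text{for all }z.$$

Put $m_j=s^22^{-j}$, and define

$$v_f(z)=\sum_{j=0}^J\frac{\phi_j(z)_f^2}{m_j},\qquad\kappa_f=\sum_{j<J}2^{-j}\sum_{u\in\mathcal E_j}u_f^2.$$

Their averages over $f\in\mathcal G$ are at most $6JD^2/s^2$ and $J$, respectively.

Draw $s$ new labels. In this round, handle every $f$ for which $\kappa_f\le4J$ and the sample mean of $v_f$ is at most $24JD^2/s^2$. By Markov's inequality over $f$, at least half of $\mathcal G$ qualifies.

**Accuracy.** If $\kappa_f\le4J$, Cauchy–Schwarz gives

$$\sum_{j<J}|\phi_j(z)_f|\le D\sqrt{eJ\kappa_f}\le4JD.$$

Every component, including $\phi_J(z)_f$, is therefore at most $5JD$ in absolute value. It follows that $v_f\le v_{\max}:=50J^2D^2/s$.

The sample mean of $v_f$ falls below $Pv_f/2$ with probability at most $\exp\{-sPv_f/(8v_{\max})\}$. So, for each $f$ in each round, the probability that it is handled while $Pv_f>400J^2D^2x/s^2$ is at most $e^{-x}$.

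Take independent pools of sizes $m_0,\dots,m_J$. For a handled $f$, let $\widehat\mu_f$ be the sum over $j$ of the mean of $\phi_j(\cdot)_f$ on pool $j$. It has mean $Pf$ and variance at most $Pv_f$. Its independent summands are bounded by $5JD/s$. When the preceding variance bound holds, Bernstein's inequality gives $|\widehat\mu_f-Pf|\le CJDx/s$, except with probability $2e^{-x}$.

For $j<J$, round each basis coordinate of $\phi_j(z)$ to a multiple of $s^{-2}$. These coordinates lie in $[-1,1]$. There are at most $s$ basis vectors, and $\sum_uu_f^2\le s\kappa_f$. Rounding thus changes $\widehat\mu_f$ by at most $2\sqrt J/s$.

A union bound over representatives and rounds now gives, with probability at least $1-2/s$,

$$\sup_{f\in\mathcal F}|Pf-\widehat\mu_{\pi f}|\le CVJ^2D/s. \tag{6}$$

Output $\inf_Q\{\Psi(Q)+\sup_f|Qf-\widehat\mu_{\pi f}|\}$, clipped to $[-1,1]$. By the Lipschitz property, it differs from $\Psi(P)$ by at most the left side of (6). Its bias is therefore $O(VJ^2D/s)$.

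**Simulating the large pools.** Condition on the initial labels, the labels used to choose the handled functions, and the pools with $j=J$. All decompositions are then fixed, and the remaining pools are independent.

Pool $j<J$ enters through at most $2^j$ integer sums, each of absolute value at most $s^4$. These are computed by a reversible procedure with $k_j=O(2^jJ)$ bits, so $m_jk_j=O(s^2J)$.

Take $\eta=1/(sKJ)$. Since $V\le s$, we have $\log(1/\eta)=O(J)$. Theorem 1 reproduces the law of each summary within $\eta$ using $O(s\sqrt J)$ labels. If the pool is already smaller than that, we keep it.

Use separate labels for each pool. The product of the signed laws is within $(1+\eta)^{KJ}-1\le2/s$ of the true product law in $\ell_1$. The weighted sum of outputs is thus a bounded statistic of $O(VJ^{5/2}s)$ labels, with bias $O(VJ^2D/s)$.

Finally, take $s$ to be the largest power of two below $cn/\{V(\log n)^{5/2}\}$, and use $D_s\le D_n$. If this does not give $s\ge\max\{2,V\}$, the claimed bound exceeds one for large $C$ and holds trivially. $\square$
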